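\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,float,algorithm,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
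\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bDelta}{\bm{\Delta}}

\title{Exact Minimax Accuracy for Unsupervised Aggregation\\ of Many Weak Models with Uncorrelated Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pre-trained models often have to be combined in a population where no outcomes are observed. The sharp theory available for this task assumes independent errors whose variances factor into a model effect and a subject effect. In this paper, we determine what can be achieved when the errors are only uncorrelated. We observe $d$ individually weak models on $n$ independent and identically distributed subjects, with $d/n\to\alpha$, and we assume that squared linear combinations of the standardized predictions are uniformly integrable. The scales and signs of the models are unknown, and the errors within a subject may be dependent, heavy-tailed and heteroskedastic without any factorization. Let $\Lambda$ be the sum of the models' squared correlations with the truth, and let $\kappa\ge1$ bound a normalized fourth-moment matrix of the predictions. We prove that the minimax squared correlation between an aggregated score and the truth is asymptotically
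\[
\frac{\Lambda}{1+\Lambda}\Big(1-\frac{\alpha\kappa}{\Lambda^2}\Big)_+ .
\]
Thus, in the worst case, the entire cost of dependence and heteroskedasticity is that $n$ subjects are worth $n/\kappa$ homoskedastic Gaussian ones. This value is attained, to any fixed precision, by a polynomial-time method built on a matrix recursion and a label-free validation step. The method also estimates its own accuracy. The lower bound covers nonlinear aggregators and any positive fraction of informative models, and the integrability condition cannot be dropped.
\end{abstract}

\section{Introduction}

Public repositories now hold many prediction models for the same outcome. The PGS Catalog, for example, lists dozens of polygenic scores for a single common trait \citep{lambert2021}. A practitioner who wants to use them in a new population must decide how much weight to give to each. With observed outcomes, this is a well understood supervised problem \citep{vanderlaan2007}. Without outcomes, the only evidence about a model is how it agrees with the others.

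Agreement is informative when the errors of different models are uncorrelated. The off-diagonal part of the covariance matrix of the predictions is then that of a rank-one matrix, whose factor records the accuracy of each model. \citet{parisi2014} used this structure to combine classifiers, and \citet{dror2017} developed a counterpart for regression. \citet{duan2025} considered the high-dimensional version, in which the number of models is comparable to the number of subjects and each model is weak. In that work, the errors are independent Gaussian variables, and each error variance is the product of a model effect and a subject effect. The proposed method, U-aggregation, removes both effects with the Dyson equalizer of \citet{landa2023} and then applies approximate message passing. Its accuracy is characterized above the phase transition of \citet{baik2005}.

There is a wide gap between the assumption that identifies the weights and the assumptions under which they are known to be learnable at a sharp threshold. Identification concerns second moments only. In a diverse population, however, different groups of models may fail on different subjects. The errors are then dependent even if they are uncorrelated, and their variances do not factor. Removing a subject effect can even erase the signal from the covariance matrix, as we show in Section \ref{sec.ex}. It is therefore natural to ask how much accuracy can be guaranteed from uncorrelated errors, and by which method.

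The literature on principal component analysis (PCA) does not answer this question. Precise results under heteroskedasticity use independent entries or Gaussian noise with a structured covariance \citep{leeb2021,behne2022,hong2023,zhang2024}. Sharp spectral results for dependent coordinates, such as those of \citet{chafai2018} and \citet{ma2026}, require quadratic forms of a subject's vector to concentrate. This already fails for a mixture of two noise levels. Covariance estimation under moment conditions \citep{tikhomirov2018,abdalla2022} and heteroskedastic PCA \citep{zhang2022} provide rates up to constant factors. For weak models, the constant decides whether anything can be learned.

In this study, we find the exact minimax accuracy under uncorrelated errors. We work with identically distributed subjects, individually weak models of unknown sign, and uniformly integrable squared projections. Beyond the signal strength and the ratio $d/n$, the answer depends on a single fourth-moment index $\kappa$. We attain it with a new procedure, \textit{R-aggregation}, which has two steps. The first runs a recursion for a resolvent-like matrix, and reduces the $d$ models to a small fraction of $d$ linear combinations. It requires no model for the error variances. The second locates the signal among these combinations using held-out, unlabeled subjects. We prove a matching lower bound for all aggregators, linear or not. We also show that our guarantee for estimating the models' accuracies is unimprovable within the Gaussian model of \citet{duan2025}, for every finitely supported distribution of the subject effect.

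Several ingredients have precedents. Following a resolvent through rank-one updates is the barrier method of \citet{batson2012}. It was randomized by \citet{srivastava2013}, and combined with the removal of observations by \citet{charikar2017}. Resolvents that evolve as martingales appear in \citet{vonsoosten2019}, and down-weighting observations of large norm is familiar from \citet{minsker2018}. What we add is a recursion that can be run without knowing the covariance, together with an analysis that retains the exact constant under the weak conditions above.

\section{Method}

\subsection{Notation and problem set-up}

Vectors and matrices are set in bold, and $\|\cdot\|$ is the Euclidean or operator norm. For symmetric matrices, $\preceq$ is the semidefinite order and $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues. We write $\bP_V$ for the orthogonal projection onto a subspace $V$, and $\cos^2(\ba,\ba')$ for the squared cosine between two vectors.

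A subject has an unobserved true risk $v$ and a vector $\bY=(Y_1,\dots,Y_d)^\top$ of predictions from $d$ models. We assume
\begin{equation}\label{model}
Y_i=c_i(\mu_iv+e_i),\qquad \E v^2=1,\qquad \E ve_i=0,\qquad \E e_ie_l=0\quad(i\ne l),
\end{equation}
with $0<\E e_i^2<\infty$. The scales $c_i\ne0$ and the loadings $\mu_i\in\R$ are unknown, and $\mu_i=0$ marks a non-informative model. Moments are uncentered, so they are the usual covariances when the variables have mean zero. We observe independent copies $\bY_1,\dots,\bY_n$ of $\bY$. With randomly sampled subjects, the model of \citet{duan2025} is the special case $e_i=\sigma_i\sqrt f\,w_i$, where $f$ is the subject effect and the $w_i$ are independent standard Gaussian variables, independent of $(v,f)$.

Let $s_i^2=\E Y_i^2$, $x_i=Y_i/s_i$ and $\rho_i=\E vx_i$. The vector $\brho$ lists the correlations of the models with the truth, and (\ref{model}) gives
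\begin{equation}\label{sigma}
\bSigma:=\E\bx\bx^\top=\bI+\brho\brho^\top-\diag(\rho_1^2,\dots,\rho_d^2).
\end{equation}
We have two goals. The first is to evaluate the models, by producing a vector $\hat\bu$ with large $\cos^2(\hat\bu,\brho)$. The second is to produce an aggregator $\psi:\R^d\to\R$ with large accuracy on a new subject,
\[
R^2(\psi)=\frac{\{\E\,v\psi(\bY)\}^2}{\E\,\psi(\bY)^2}.
\]
Here the expectations are over the new subject only, and $R^2(\psi)=0$ if the denominator is zero or infinite. Both criteria ignore the global sign, which is not identifiable.

\subsection{Variance stabilization using a resolvent recursion}

We first describe the idea heuristically. Suppose that $\bz_1,\dots,\bz_N$ have second-moment matrix $\bS$, and give subject $j$ a weight $w_j$. The matrix Dyson equation predicts that the resolvent $(\theta\bI+\bS-N^{-1}\sum_jw_j\bz_j\bz_j^\top)^{-1}$ behaves like a deterministic solution of
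\[
\bG^{-1}=\theta\bI+\bS-\E\,\frac{w\,\bz\bz^\top}{1-w\,\bz^\top\bG\bz/N}.
\]
In general this solution depends on the whole law of $\bz$. For the weights $w=(1+\bz^\top\bG\bz/N)^{-1}$, however, the last term equals $\bS$. The equation is then solved by $\bG=\bI/\theta$ for every law. We therefore choose weights that equalize the Dyson equation itself, and make no attempt to equalize the error variances.

By the Sherman--Morrison formula, adding one subject with this weight changes $\bG$ by $\bG\bz\bz^\top\bG/N$. We subtract $\bG^2/N$, which is the expected change in the absence of signal. If $\bS=\bI+\brho\brho^\top$, the remaining drift is $\bG\brho\brho^\top\bG/N$. It makes $\bG\brho$ very large when $\theta$ is slightly above $\|\brho\|^2$. Algorithm \ref{alg1} runs this recursion over a grid of $\theta$, with a cap on the eigenvalues to protect against heavy tails.

\begin{algorithm}[H]
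\caption{Stabilization and Screening}\label{alg1}
\textbf{Input:} $\bY_1,\dots,\bY_n$ and a precision parameter $\delta\in(0,1/6)$.
\begin{enumerate}
\item Set $h=\delta^5$, $T=h^{-4}$, $k=\lfloor\delta^4d\rfloor$, $n_0=\lfloor\delta n\rfloor$ and $N=n-2n_0$. Split the subjects into sets $I_1,I_2,I_3$ of sizes $n_0,N,n_0$, with $I_2=\{1,\dots,N\}$.
\item Form $\lfloor\sqrt{n_0}\rfloor$ disjoint blocks of size $\lfloor\sqrt{n_0}\rfloor$ in $I_1$. Let $\hat s_i^2$ be the median of the block averages of $Y_i^2$, or $1$ if this median is zero. Put $\hat\bx_j=\diag(\hat s_1,\dots,\hat s_d)^{-1}\bY_j$, and
\[
\bz_j=\hat\bx_j\,1\{\|\hat\bx_j\|^2\le T^3N\},\qquad j\in I_2 .
\]
\item For each $\theta$ in $\Theta=\{h,2h,3h,\dots\}\cap(0,1/\delta]$, start from $\bG_0=\bI/\theta$ and compute
\begin{equation}\label{rec}
\tilde\bG_j=\bG_{j-1}+\frac1N\bG_{j-1}(\bz_j\bz_j^\top-\bI)\bG_{j-1},\qquad \bG_j=\min(\tilde\bG_j,T),
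\end{equation}
for $j=1,\dots,N$, where the minimum is applied to the eigenvalues. Let $V_\theta$ be the span of the $k$ leading eigenvectors of $\bG_N$.
\end{enumerate}
\textbf{Output:} the subspaces $V_\theta$, $\theta\in\Theta$.
\end{algorithm}

\subsection{Signal recovery using label-free validation}

We keep $k$ eigenvectors because, under our assumptions, a few similar subjects can create large eigenvalues unrelated to the signal. Fresh subjects can expose such directions without labels. Indeed, for weak models and a unit vector $\ba$, (\ref{sigma}) gives $\ba^\top\bSigma\ba\approx1+(\ba^\top\brho)^2$. The held-out subjects may be heavy-tailed as well, so Algorithm \ref{alg2} trims them by a convex program. It also accepts a fixed number of candidate vectors computed from $I_1\cup I_2$, such as equal weights or the output of U-aggregation.

\begin{algorithm}[H]
\caption{Validation and Aggregation}\label{alg2}
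\textbf{Input:} the quantities from Algorithm \ref{alg1}, and optional candidate vectors.
\begin{enumerate}
\item For each $\theta\in\Theta$, let $V$ be the span of $V_\theta$ and the candidates. Define
\[
\bM(w)=\frac1{n_0}\sum_{j\in I_3}w_j\,\bP_V\hat\bx_j\hat\bx_j^\top\bP_V,\qquad
\mathcal W=\Big\{w\in[0,1]^{I_3}:\sum_j(1-w_j)\le\delta n_0\Big\}.
\]
Minimize $\lambda_1(\bM(w))+\lambda_2(\bM(w))$ over $\mathcal W$, to within $\delta$. Record the leading eigenvalue and unit eigenvector of the resulting matrix.
\item Let $(\hat\lambda,\hat\bu)$ be the recorded pair with the largest eigenvalue.
\end{enumerate}
\textbf{Output:} $\hat\bu$, the aggregator $\hat\psi(\bY)=\sum_i\hat u_iY_i/\hat s_i$, and $\hat R^2=1-1/\max(\hat\lambda,1)$.
\end{algorithm}

The minimization is a semidefinite program. Each grid point thus costs $N$ eigendecompositions and one such program, so R-aggregation runs in polynomial time for fixed $\delta$.

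\section{Theoretical Properties}

\subsection{Accuracy of the screening step}

We consider a sequence of laws of the form (\ref{model}), indexed by $n$. All proofs are in the Supplementary Material. Our first two conditions describe the regime of many weak models.

\medskip\noindent(A1) $d/n\to\alpha\in(0,\infty)$.

\medskip\noindent(A2) $\|\brho\|^2\to\Lambda\in(0,\infty)$ and $\max_i|\rho_i|\to0$.

\medskip\noindent Under (A2), every single model has vanishing accuracy. The best linear aggregator, which could be found from unlimited labeled data, has accuracy $\brho^\top\bSigma^{-1}\brho\to\Lambda/(1+\Lambda)$. Regarding the tails, we assume

\medskip\noindent(A3) there is a nonincreasing function $\zeta$, with $\zeta(t)\to0$ as $t\to\infty$, such that for all $n$, all $t>0$ and all unit vectors $\ba$,
\[
\E\big[(\ba^\top\bx)^2\,1\{|\ba^\top\bx|>t\}\big]\le\zeta(t).
\]

\noindent A uniform bound on the moments of any order above two is sufficient. Regarding the heteroskedasticity, we assume

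\medskip\noindent(A4) for some constants $\kappa\ge1$ and $\nu\ge0$,
\[
\frac1d\,\E\big[\|\bx\|^2\bx\bx^\top\big]\preceq(\kappa+o(1))\bI+\nu\brho\brho^\top .
\]

\noindent The ratio $\|\bx\|^2/d$ is the overall noise level of a subject. The constant $\kappa$ bounds how much the second moments grow when subjects are weighted by this level, and $\nu$ allows a different growth along the signal. The one-parameter case $\nu=\kappa$ says that $d^{-1}\E\|\bx\|^2\bx\bx^\top\preceq(\kappa+o(1))\bSigma$. Define
\begin{equation}\label{Q}
Q=\frac{(\Lambda^2-\alpha\kappa)_+}{\Lambda(\Lambda+\alpha\nu)} .
\end{equation}

\begin{thm}\label{thm.screen}
Suppose (\ref{model}) and (A1)--(A4) hold. There are $C,\delta_0>0$, depending only on $(\alpha,\Lambda,\kappa,\nu)$, such that for each fixed $\delta\le\delta_0$, with probability tending to one,
\[
\max_{\theta\in\Theta}\frac{\|\bP_{V_\theta}\brho\|^2}{\|\brho\|^2}\ge Q-C\delta .
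\]
\end{thm}

The proof does not use concentration of quadratic forms in $\bx$, which is false in this generality. Instead it holds a new subject $\bz$ fixed, and follows $\|\bG_j\bz\|^2$ as the other subjects are added. The required averaging then comes from the independence of the subjects.

\subsection{Accuracy of the aggregated score}

Our main guarantee states that validation extracts the signal retained by screening.

\begin{thm}\label{thm.main}
Suppose (\ref{model}) and (A1)--(A4) hold, and let $\epsilon>0$. There is $\delta_0>0$, depending only on $(\epsilon,\alpha,\Lambda,\kappa,\nu,\zeta)$, such that for each fixed $\delta\le\delta_0$ the following hold with probability tending to one.
\begin{enumerate}
\item[(i)] $\cos^2(\hat\bu,\brho)\ge Q-\epsilon$ and $R^2(\hat\psi)\ge\Lambda Q/(1+\Lambda Q)-\epsilon$.
\item[(ii)] $|\hat R^2-R^2(\hat\psi)|\le\epsilon$.
\item[(iii)] $\cos^2(\hat\bu,\brho)\ge\cos^2(\ba,\brho)-\epsilon$ for every nonzero $\ba$ in the span of the candidates.
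\end{enumerate}
\end{thm}

We make three remarks. First, recovery is guaranteed whenever $\Lambda^2>\alpha\kappa$, for any $\nu$, and none of $\Lambda,\kappa,\nu$ is an input to the method. Second, part (ii) holds on both sides of this threshold, so a user can tell without labels whether aggregation has succeeded. Third, for a particular law, a method that exploits sparsity or Gaussian structure may exceed $Q$. By part (iii), R-aggregation inherits this gain when that method's estimate is supplied as a candidate.

\subsection{Minimax optimality}

By a procedure we mean a sequence of measurable, possibly randomized, maps from the unlabeled sample to a vector $\hat\bu$ and an aggregator $\hat\psi$. It may use $(\alpha,\Lambda,\kappa)$, and $\hat\psi$ need not be linear.

\begin{thm}\label{thm.lower}
Assume (A1), and fix $\Lambda>0$, $\kappa\ge1$ and $\omega\in(0,1]$. For every procedure, each of the bounds
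\[
\limsup_{n\to\infty}\E\cos^2(\hat\bu,\brho)\le\frac{(\Lambda^2-\alpha\kappa)_+}{\Lambda(\Lambda+\alpha\kappa)},\qquad
\limsup_{n\to\infty}\E R^2(\hat\psi)\le\frac{(\Lambda^2-\alpha\kappa)_+}{\Lambda(\Lambda+1)}
\]
holds along some sequence of laws that satisfy (\ref{model}) and (A2)--(A4) with $\nu=\kappa$. In these laws, only the first $\lceil\omega d\rceil$ models can be informative, and $\zeta(t)=K/t^2$ for a constant $K=K(\Lambda,\kappa,\omega)$.
\end{thm}

For $\nu=\kappa$, these are exactly the guarantees in Theorem \ref{thm.main}(i). Fix any $\zeta$ as in (A3) with $\zeta(t)\ge K/t^2$, and let $\mathcal C$ be the class of sequences satisfying (\ref{model}) and (A2)--(A4) with $\nu=\kappa$. We conclude that
\begin{equation}\label{minimax}
\sup_{\text{procedures}}\ \inf_{\mathcal C}\ \liminf_{n\to\infty}\E R^2(\hat\psi)=\frac{\Lambda}{1+\Lambda}\Big(1-\frac{\alpha\kappa}{\Lambda^2}\Big)_+ .
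\end{equation}
The first factor is the accuracy of the best linear aggregator, and the second is the price of learning from $n$ unlabeled subjects. The value equals that of PCA with $n/\kappa$ homoskedastic Gaussian subjects. It does not change if procedures must run in polynomial time. Nor does it change if the informative models are known to lie in a given set of size $\lceil\omega d\rceil$.

The laws behind Theorem \ref{thm.lower} use noise levels that can be zero. Our next result shows that the bound $Q$ is also tight when the noise levels are bounded away from zero.

\begin{thm}\label{thm.profile}
Assume (A1) and fix $\Lambda>0$. Let $f$ take finitely many positive values, with $\E f=1$. There is a centered Gaussian conditional law for $v$ given $f$, with $\E v^2=1$, that has the following property. Let
\[
\bY=\sqrt\Lambda\,\bu_0v+\sqrt f\,\bw,\qquad \bw\sim N(\mathbf 0,\bI)\text{ independent of }(v,f),
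\]
and define $Q$ with $\kappa=\E f^2$ and $\nu=\E fv^2$. For every procedure, even one that observes each subject's $f$, there are unit vectors $\bu_0$ such that (A2)--(A4) hold and $\limsup_n\E\cos^2(\hat\bu,\brho)\le Q$.
\end{thm}

Finally, the integrability condition cannot simply be omitted.

\begin{prop}\label{prop.ui}
Assume (A1) and fix any $\Lambda>0$. For every procedure there is a sequence of laws satisfying (\ref{model}), (A2) and (A4) with $\kappa=\nu=1$, along which $\E\cos^2(\hat\bu,\brho)\to0$ and $\E R^2(\hat\psi)\to0$.
\end{prop}

\section{Examples}\label{sec.ex}

\subsection{Checking the assumptions}

In the model of \citet{duan2025}, suppose that $(v,f)$ has a fixed law with $\E f=1$ and $\E f^2+\E v^4<\infty$. Under (A2), $\|\bx\|^2/d-f\to0$ in $L^2$, and the projections of $\bx$ have bounded fourth moments. Hence (A3) holds, and (A4) holds with $\kappa=\E f^2$ and $\nu=\E fv^2$.

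More generally, suppose that $\E(\ba^\top\bx)^4\le K$ for all unit $\ba$. Then (A3) holds, and the Cauchy--Schwarz inequality gives (A4) with $\kappa=K$ and $\nu=0$. When $v$ has a bounded fourth moment, this covers conditionally independent Gaussian errors in which each subject has its own arbitrary, bounded vector of standardized variances.

For classifiers with outputs $\pm1$ we have $\|\bx\|^2=d$, so $\kappa=\nu=1$. Under (A1)--(A3), pairwise uncorrelated errors then yield the full accuracy of the homoskedastic Gaussian model.

\subsection{A population in which whitening erases the signal}

Let $\bu_0$ be a unit vector with vanishing entries, and let $f$ equal $1/2$ or $3/2$ with equal probability. Given $f$, let $\bY\sim N(\mathbf0,f\{\bI+(f-1)\bu_0\bu_0^\top\})$. Then $\E\bY\bY^\top=\bI+\Lambda\bu_0\bu_0^\top$ with $\Lambda=1/4$. Model (\ref{model}) holds with
\[
v=\frac{\sqrt\Lambda}{1+\Lambda}\bu_0^\top\bY+\frac{w_0}{\sqrt{1+\Lambda}},
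\]
where $w_0$ is an independent standard Gaussian variable. Dividing each subject by its noise level gives $\E[\bY\bY^\top/f]=\bI$, which contains no signal. In contrast, (A4) holds with $\kappa=5/4$ and $\nu=2$, so R-aggregation has positive accuracy whenever $\alpha<1/20$.

\section{Discussion}

For many weak models, independence of the errors is not needed for a sharp theory of unsupervised aggregation. Under (A1)--(A4) with $\nu=\kappa$, uncorrelated errors lead to the exact value (\ref{minimax}), and a polynomial-time method approaches it without modeling the variances. Since the upper bound on the error of $\hat\bu$ uses only the law of $\bx$, it applies equally to any one-spike correlation model satisfying these conditions.

The results have limitations. They are asymptotic, the powers of $\delta$ in Algorithm \ref{alg1} were chosen to keep the proofs short, and we have not studied finite-sample tuning. We treat randomly sampled subjects and accuracy on a new subject, whereas \citet{duan2025} treats a fixed cohort. The lower bounds use loadings of both signs, so they do not rule out gains from knowing that every model is positively associated with the truth. Finally, models trained on overlapping data may have correlated errors, which fall outside (\ref{model}).

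\appendix
\section*{Supplementary Material: Proofs}
\renewcommand{\thesection}{S\arabic{section}}

Throughout, $\bu=\brho/\|\brho\|$, and ``with high probability'' means with probability tending to one. In Sections \ref{s.prelim}--\ref{s.main}, $\delta$ is small and fixed while $n\to\infty$. Constants $C$ depend only on $(\alpha,\Lambda,\kappa,\nu)$. Constants $C_\delta$ may also depend on $\delta$ and $\zeta$. Matrix terms $o(1)$ are in operator norm.

\section{Preliminaries}\label{s.prelim}

\begin{lem}\label{lem.lln}
Let $X_1,\dots,X_N$ be adapted to a filtration $(\mathcal F_j)$. For every $t>0$,
\[
\E\max_{j\le N}\Big|\frac1N\sum_{i\le j}\big(X_i-\E[X_i\mid\mathcal F_{i-1}]\big)\Big|\le\frac{2t}{\sqrt N}+2\max_i\E\big[|X_i|1\{|X_i|>t\}\big].
\]
In particular, the left side tends to zero for a uniformly integrable array.
\end{lem}

\begin{proof}
Split $X_i$ according to whether $|X_i|\le t$. Use Doob's $L^2$ inequality for the bounded parts and the triangle inequality for the rest.
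\end{proof}

Let $\bD=\diag(s_i/\hat s_i)$, so that $\hat\bx=\bD\bx$. Fix $\epsilon\in(0,1)$. By (A3) and Lemma \ref{lem.lln}, for large $n$ and every $i$, each block average of $x_i^2$ is within $\epsilon$ of $1$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $\exp(-\lfloor\sqrt{n_0}\rfloor/8)$. A union bound over $i$ gives $\|\bD-\bI\|\to0$ in probability.

The subjects in $I_1$ are independent of the others. It therefore suffices to prove Theorems \ref{thm.screen} and \ref{thm.main} for an arbitrary deterministic sequence $\bD=\bI+o(1)$ with $\|\bD\|\le2$. For such a sequence, (\ref{sigma}), (A2) and (A4) give
\begin{equation}\label{moments}
\E\hat\bx\hat\bx^\top=\bI+\Lambda\bu\bu^\top+o(1),\qquad
\frac1d\E\|\hat\bx\|^2\hat\bx\hat\bx^\top\preceq(\kappa+o(1))\bI+\nu\Lambda\bu\bu^\top .
\end{equation}
Moreover, $\hat\bx$ satisfies (A3) with $\zeta_1(t)=4\zeta(t/2)$. Thus, for every event $A$ and $b>0$,
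\begin{equation}\label{ui}
\E[\hat\bx\hat\bx^\top1_A]\preceq\{\zeta_1(b)+b^2\Prob(A)\}\bI .
\end{equation}

\section{Proof of Theorem \ref{thm.screen}}

We may assume $\Lambda^2>\alpha\kappa$. Put $\gamma=\alpha\kappa(1+4\delta)$ and $\gamma'=\alpha\nu\Lambda(1+3\delta)$. For small $\delta$, we have $\Lambda^2-\gamma\ge(\Lambda^2-\alpha\kappa)/2$, and $\Theta$ contains a point $\theta\in[\Lambda+h,\Lambda+2h]$. We analyze (\ref{rec}) at this point. Define
\[
\phi(t)=\frac1{\theta^2-\gamma t},\qquad \phi_j=\phi(j/N),\qquad \by_j=\bz_j/\sqrt N .
\]

Since $d/N\to\alpha/(1-2\delta)<\alpha(1+3\delta)$, (\ref{moments}) implies, for large $n$,
\begin{equation}\label{fourth}
\E\|\by\|^2\bz\bz^\top\preceq\frac1N\E\|\hat\bx\|^2\hat\bx\hat\bx^\top\preceq(\gamma-\alpha\kappa\delta)\bI+\gamma'\bu\bu^\top .
\end{equation}
Truncation removes from $\E\hat\bx\hat\bx^\top$ a positive semidefinite matrix that is at most $T^{-3}$ times the middle term of (\ref{fourth}). Hence
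\begin{equation}\label{second}
\bS:=\E\bz\bz^\top=\bI+\Lambda\bu\bu^\top+\bE,\qquad\|\bE\|\le CT^{-3}.
\end{equation}

For $N\ge T$, induction gives $\mathbf0\preceq\bG_j\preceq T\bI$, because $\tilde\bG_j\succeq\bG_{j-1}-\bG_{j-1}^2/N$. In particular $\|\bG_j\by\|^2\le T^5$. Let $\bDelta_j=\tilde\bG_j-\bG_j\succeq\mathbf 0$ be the part removed by the cap. The three matrices commute, and $T^2+2T(\lambda-T)\le\lambda^2$ for all $\lambda$. Therefore
\begin{equation}\label{cap}
\bG_j^2+2T\bDelta_j\preceq\tilde\bG_j^2 .
\end{equation}

\subsection*{Step 1: An inequality for $\|\bG_j\ba\|^2$}

Let $\by'$ be an independent copy of $\by_1$, and let $\mathcal F_j$ be generated by $\by',\bz_1,\dots,\bz_j$. Choose $\tau,b>0$, not depending on $n$, such that
\[
\tau\|\bS\|+\theta^2T^5\zeta_1(b)\le\alpha\kappa\delta/2 .
\]
Define
\[
\chi_j=\Prob\big(\|\bG_j\by'\|^2>\phi_j(\|\by'\|^2+\tau)\ \big|\ \bz_1,\dots,\bz_j\big).
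\]
Given $\mathcal F_j$, the same event with $\by_{j+1}$ in place of $\by'$ has probability $\chi_j$. We use (\ref{fourth}) off this event and (\ref{ui}) on it. As $\phi_j\ge\theta^{-2}$, this gives
\begin{equation}\label{quad}
\E\big[\|\bG_j\by_{j+1}\|^2\bz_{j+1}\bz_{j+1}^\top\mid\mathcal F_j\big]\preceq
\phi_j\Big\{\Big(\gamma-\frac{\alpha\kappa\delta}2\Big)\bI+\gamma'\bu\bu^\top\Big\}+T^5b^2\chi_j\bI .
\end{equation}

Let $\ba$ be either $\bu$ or $\by'$. Abbreviate $\bG=\bG_j$, $\bg=\bG\ba$, $\bz=\bz_{j+1}$ and $\by=\by_{j+1}$. Expanding (\ref{rec}),
\begin{align*}
X_{j+1}&:=N\big(\|\tilde\bG_{j+1}\ba\|^2-\|\bg\|^2\big)\\
&=2\bg^\top\bG(\bz\bz^\top-\bI)\bg+\|\bG\by\|^2(\bz^\top\bg)^2-\frac2N(\bz^\top\bg)(\bz^\top\bG^2\bg)+\frac1N\|\bG\bg\|^2 .
\end{align*}
The vectors $\bg,\bG\bg,\bG^2\bg$ are $\mathcal F_j$-measurable and have norm at most $C_\delta$. By (A3), the variables $X_{j+1}$ are thus uniformly integrable over $j$ and $n$.

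By (\ref{second}), the first term has conditional mean $2\Lambda(\bu^\top\bG\bg)(\bu^\top\bg)+2\bg^\top\bG\bE\bg$. For small $\delta$,
\[
|2\bg^\top\bG\bE\bg|\le CT^{-2}\|\bg\|^2\le\tfrac12\alpha\kappa\delta\,\phi_j\|\bg\|^2 .
\]
The second term is controlled by (\ref{quad}), and the last two have conditional mean at most $C_\delta/N$. We now sum over $j$, and apply (\ref{cap}) and Lemma \ref{lem.lln}. For all $j\le N$,
\begin{align}
\|\bG_j\ba\|^2+2T\sum_{i\le j}\ba^\top\bDelta_i\ba\le\frac{\|\ba\|^2}{\theta^2}
&+\frac1N\sum_{i<j}\Big\{2\Lambda(\bu^\top\bG_i^2\ba)(\bu^\top\bG_i\ba)+\gamma\phi_i\|\bG_i\ba\|^2\nonumber\\
&\qquad\qquad+\gamma'\phi_i(\bu^\top\bG_i\ba)^2+C_\delta\chi_i\Big\}+o_P(1),\label{master}
\end{align}
where the $o_P(1)$ term does not depend on $j$.

\subsection*{Step 2: A new subject}

We show that $\max_j\E\chi_j\to0$. Take $\ba=\by'$. By independence, $\E(\bu^\top\bG_i\by')^2\le\|\bS\|T^2/N$. The terms of (\ref{master}) that contain $\bu$ are therefore negligible. For some $Z_n\ge0$ tending to zero in probability, and for all $j$,
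\[
\|\bG_j\by'\|^2\le\frac{\|\by'\|^2}{\theta^2}+\frac\gamma N\sum_{i<j}\phi_i\|\bG_i\by'\|^2+W_j,\qquad W_j=Z_n+\frac{C_\delta}N\sum_{i<j}\chi_i .
\]
The sequence $W_j$ is nondecreasing. On the event $W_j\le\tau/\theta^2$, the discrete Gronwall inequality gives
\[
\|\bG_j\by'\|^2\le\frac{\|\by'\|^2+\tau}{\theta^2}\exp\Big(\gamma\int_0^{j/N}\phi(t)\,dt\Big)=\phi_j(\|\by'\|^2+\tau),
\]
where we used that $\phi$ is increasing. By Markov's inequality,
\[
\E\chi_j\le\Prob\Big(W_j>\frac\tau{\theta^2}\Big)\le\Prob\Big(Z_n>\frac{\tau}{2\theta^2}\Big)+\frac{2\theta^2C_\delta}{\tau N}\sum_{i<j}\E\chi_i .
\]
A second use of Gronwall's inequality proves the claim. In particular, $N^{-1}\sum_i\chi_i=o_P(1)$.

\subsection*{Step 3: The signal direction}

Put $m_j=\bu^\top\bG_j\bu$, $q_j=\|\bG_j\bu\|^2$ and $r_j=\sum_{i\le j}\bu^\top\bDelta_i\bu$. All three are nonnegative. By (\ref{rec}), the increment of $m_j+r_j$ at step $j+1$ is $N^{-1}\{(\bz_{j+1}^\top\bG_j\bu)^2-q_j\}$. By (\ref{second}), the expression in braces has conditional mean within $CT^{-1}=Ch^4$ of $\Lambda m_j^2$. We apply Lemma \ref{lem.lln} to it, and we apply (\ref{master}) with $\ba=\bu$. With high probability, for all $j\le N$,
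\begin{align}
\Big|m_j+r_j-\frac1\theta-\frac\Lambda N\sum_{i<j}m_i^2\Big|&\le Ch^4,\label{meq}\\
q_j+2Tr_j&\le\frac1{\theta^2}+\frac1N\sum_{i<j}\big\{2\Lambda m_iq_i+\phi_i(\gamma q_i+\gamma'm_i^2)\big\}+h^4 .\label{qeq}
\end{align}
The rest of this step is deterministic. Let $\theta_-=\theta-h^2$, and for $t\in[0,1]$ define
\[
\bar m(t)=\frac1{\theta_--\Lambda t},\qquad \bar q(t)=\bar m(t)^2\,\frac{\theta^2+\gamma't}{\theta^2-\gamma t}.
\]
Direct differentiation shows that
\[
\bar m'=\Lambda\bar m^2,\qquad \bar q'=2\Lambda\bar m\bar q+\phi\,(\gamma\bar q+\gamma'\bar m^2).
\]
Both derivatives are increasing, so their left Riemann sums are at most their integrals. For small $h$, we also have $\bar m(0)\ge\theta^{-1}+Ch^4$ and $\bar q(0)\ge\theta^{-2}+h^4$. Induction in (\ref{meq}) and (\ref{qeq}) therefore gives
\[
m_j\le\bar m(j/N),\qquad q_j+2Tr_j\le\bar q(j/N).
\]
Since $\bar q(1)\le Ch^{-2}$ and $T=h^{-4}$, it follows that $r_N\le Ch^2$. The cap thus has little effect in the direction $\bu$, and (\ref{meq}) yields
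\[
m_j\ge\frac1\theta-Ch^2+\frac\Lambda N\sum_{i<j}m_i^2 .
\]

Choose $\theta_+=\theta+C'h^2$, with $C'$ large enough that $1/\theta_+\le1/\theta-(C+1)h^2$. Let $\underline m(t)=1/(\theta_+-\Lambda t)$. The left Riemann sums of $\underline m'=\Lambda\underline m^2$ are within $C_\delta/N\le h^2$ of the integrals, so induction gives $m_j\ge\underline m(j/N)$. Recalling that $h\le\theta-\Lambda\le2h$, we conclude that
\begin{equation}\label{overlap}
\sqrt{q_N}\ge m_N\ge\frac1{3h},\qquad
\frac{m_N^2}{q_N}\ge\Big(\frac{\theta_--\Lambda}{\theta_+-\Lambda}\Big)^2\frac{\theta^2-\gamma}{\theta^2+\gamma'}\ge Q-C\delta .
\end{equation}

\subsection*{Step 4: The leading eigenvectors}

At step $j+1$, the trace of $\bG_j$ increases by at most $\|\bG_j\by_{j+1}\|^2-\tr(\bG_j^2)/N$. This variable is bounded by $C_\delta$ in absolute value. By (\ref{second}), its conditional mean is at most $(\Lambda T^2+Cd/T)/N$. Hence, with high probability,
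\[
\tr\bG_N\le\frac d\theta+\Lambda T^2+\frac{Cd}T+O_P(\sqrt N)\le\frac{2d}\Lambda,
\qquad\text{so}\qquad \lambda_{k+1}(\bG_N)\le\frac2{\Lambda\delta^4}.
\]
With $\bP=\bP_{V_\theta}$,
\[
m_N=\bu^\top\bP\bG_N\bu+\bu^\top(\bI-\bP)\bG_N\bu\le\|\bP\bu\|\sqrt{q_N}+\lambda_{k+1}(\bG_N).
\]
Dividing by $\sqrt{q_N}$, and using (\ref{overlap}) and $h=\delta^5$, we obtain $\|\bP\bu\|\ge\sqrt{Q-C\delta}-6\delta/\Lambda$. This proves the theorem. \qed

\section{Proof of Theorem \ref{thm.main}}\label{s.main}

Condition on the subjects in $I_1\cup I_2$, and fix one of the subspaces $V$ in Algorithm \ref{alg2}. Until the final paragraph, all matrices act on $V$. Relabel $I_3$ as $\{1,\dots,n_0\}$, and let $\bxi_j=\bP_V\hat\bx_j$ and $\bS_V=\E\bxi_j\bxi_j^\top$. By (\ref{moments}),
\begin{equation}\label{SV}
\bS_V=\bI+\beta\bu_V\bu_V^\top+o(1),\qquad\beta=\Lambda\|\bP_V\bu\|^2,\qquad \tr\bS_V\le C\delta^3n_0 .
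\end{equation}
Here $\bu_V$ is a unit vector along $\bP_V\bu$, chosen arbitrarily in $V$ if $\beta=0$.

\begin{lem}\label{lem.trim}
With high probability, uniformly over $V$:
\begin{enumerate}
\item[(a)] some $w\in\mathcal W$ satisfies $\bM(w)\preceq\bS_V+\delta\bI$;
\item[(b)] every $w\in\mathcal W$ satisfies $\bM(w)\succeq\bS_V-\{\zeta_1(\delta^{-1/4})+C\sqrt\delta\}\bI$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Start from $\bH_0=\delta\bI$ and define
\[
\bar\bH_j=\bH_{j-1}+\frac{\bS_V}{n_0},\qquad
w_j=\frac1{1+\bxi_j^\top\bar\bH_j^{-1}\bxi_j/n_0},\qquad
\bH_j=\bar\bH_j-\frac{w_j}{n_0}\bxi_j\bxi_j^\top .
\]
The Sherman--Morrison formula gives $\bH_j^{-1}=\bar\bH_j^{-1}+\bar\bH_j^{-1}\bxi_j\bxi_j^\top\bar\bH_j^{-1}/n_0$. Thus every $\bH_j$ is positive definite. For $j=n_0$, this says that $\bM(w)\preceq\bS_V+\delta\bI$.

Since $\bI+\bX\preceq(\bI-\bX)^{-1}$ for $\mathbf0\preceq\bX\prec\bI$,
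\[
\E[\bH_j^{-1}\mid\bxi_1,\dots,\bxi_{j-1}]=\bar\bH_j^{-1}+\bar\bH_j^{-1}\frac{\bS_V}{n_0}\bar\bH_j^{-1}\preceq\Big(\bar\bH_j-\frac{\bS_V}{n_0}\Big)^{-1}=\bH_{j-1}^{-1}.
\]
It follows that $\E\bar\bH_j^{-1}\preceq\E\bH_{j-1}^{-1}\preceq\bI/\delta$, and hence $\E(1-w_j)\le\tr\bS_V/(\delta n_0)\le C\delta^2$.

Let $F$ be the minimum of $\sum_j(1-w_j)$ over all $w\in[0,1]^{n_0}$ with $\bM(w)\preceq\bS_V+\delta\bI$. We have shown that $\E F\le C\delta^2n_0\le\delta n_0/2$. Replacing one subject changes $F$ by at most one, because that subject can be given weight zero. The bounded differences inequality gives $\Prob(F>\delta n_0)\le\exp(-\delta^2n_0/2)$.

(b) Let $b=\delta^{-1/4}$ and $\varphi(t)=\min(t^2,b^2)$. For unit $\ba\in V$ and $w\in\mathcal W$,
\[
\ba^\top\bM(w)\ba\ge\frac1{n_0}\sum_j\varphi(\ba^\top\bxi_j)-\delta b^2,\qquad
\E\varphi(\ba^\top\bxi_1)\ge\ba^\top\bS_V\ba-\zeta_1(b).
\]
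The function $\varphi$ is $2b$-Lipschitz and vanishes at zero. Symmetrization and the contraction inequality give
\[
\E\sup_{\ba}\Big|\frac1{n_0}\sum_j\varphi(\ba^\top\bxi_j)-\E\varphi(\ba^\top\bxi_1)\Big|\le8b\sqrt{\tr\bS_V/n_0}\le C\delta^{5/4}.
\]
The supremum has bounded differences $b^2/n_0$, so it is at most $C\sqrt\delta$ with high probability.
\end{proof}

The grid $\Theta$ does not depend on $n$, so the lemma holds simultaneously for all its subspaces. Let $\eta=\zeta_1(\delta^{-1/4})+C\sqrt\delta$, with $C$ large enough to absorb the $o(1)$ term in (\ref{SV}) and the optimization error. The matrix $\bM$ computed for $V$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, satisfies
\[
\bM\succeq(1-\eta)\bI+\beta\bu_V\bu_V^\top,\qquad\lambda_1+\lambda_2\le2+\beta+2\eta .
\]
The first relation gives $\lambda_1\ge1+\beta-\eta$ and $\lambda_2\ge1-\eta$. The second then gives $\lambda_1\le1+\beta+3\eta$ and $\lambda_2\le1+3\eta$. Let $\ba$ be the leading eigenvector and $c=\ba^\top\bu_V$. Then
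\[
1+\beta-\eta\le\bu_V^\top\bM\bu_V\le c^2\lambda_1+(1-c^2)\lambda_2\le1+\beta c^2+3\eta .
\]
Since $\beta c^2=\Lambda(\ba^\top\bu)^2$, we get $|\lambda_1-1-\Lambda(\ba^\top\bu)^2|\le7\eta$. Selecting the largest $\lambda_1$ over the grid therefore yields
\begin{equation}\label{final}
|\hat\lambda-1-\Lambda(\hat\bu^\top\bu)^2|\le7\eta,\qquad
(\hat\bu^\top\bu)^2\ge\max_V\|\bP_V\bu\|^2-8\eta/\Lambda .
\end{equation}

Finally, $\hat\psi(\bY)=\hat\bu^\top\bD\bx$, so
\[
R^2(\hat\psi)=\frac{(\hat\bu^\top\bD\brho)^2}{\hat\bu^\top\bD\bSigma\bD\hat\bu}=\frac{\Lambda(\hat\bu^\top\bu)^2}{1+\Lambda(\hat\bu^\top\bu)^2}+o(1).
\]
The map $t\mapsto t_+/(1+t_+)$ is nondecreasing and $1$-Lipschitz, and $\eta\to0$ as $\delta\to0$. Part (ii) follows from the first bound in (\ref{final}). Each $V$ contains $V_\theta$ and the candidates, so the second bound gives (iii) and, together with Theorem \ref{thm.screen}, also (i). \qed

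\section{Proofs of the lower bounds}

We first record a standard symmetry property of the Gaussian spiked model.

\begin{lem}\label{lem.bayes}
Let $\bu_0$ be uniform on the unit sphere of $\R^s$. Given $\bu_0$, let $\bg_j\sim N(\mathbf0,\bI+\beta_j\bu_0\bu_0^\top)$ be independent, with known $\beta_j\ge0$. Let $b_1\ge b_2\ge\cdots$ and $\bt_1,\bt_2,\dots$ be the eigenvalues and eigenvectors of $\bB=\frac12\sum_j\frac{\beta_j}{1+\beta_j}\bg_j\bg_j^\top$. Then
\[
\E[\bu_0\bu_0^\top\mid(\bg_j)]=\sum_i\pi_i\bt_i\bt_i^\top,\qquad\pi_1\ge\pi_2\ge\cdots,\qquad(b_1-b_2)\pi_2\le C,
\]
for a universal constant $C$. In particular, every estimator satisfies $\E\cos^2(\hat\bu,\bu_0)\le\E\pi_1=\E(\bt_1^\top\bu_0)^2$.
\end{lem}

\begin{proof}
The posterior density is proportional to $\exp(\bu_0^\top\bB\bu_0)$. It is invariant under sign changes of the coordinates $\bt_i^\top\bu_0$, which gives the diagonal form.

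For $i<l$, condition on all other coordinates and write $(\bt_i^\top\bu_0,\bt_l^\top\bu_0)=r(\cos\vartheta,\sin\vartheta)$. The angle has density proportional to $\exp(-a\sin^2\vartheta)$, with $a=(b_i-b_l)r^2\ge0$. The mean of $\sin^2\vartheta$ equals $1/2$ at $a=0$ and decreases in $a$, so $\pi_l\le\pi_i$. For $a\ge1$, this mean is at most
\[
\frac{\int_0^\infty\vartheta^2e^{-4a\vartheta^2/\pi^2}\,d\vartheta}{\int_0^{\pi/2}e^{-a\vartheta^2}\,d\vartheta}\le\frac Ca .
\]
Thus $a\,\E\sin^2\vartheta\le C$ for all $a\ge0$. Taking $(i,l)=(1,2)$ gives the last bound.
\end{proof}

\subsection*{Proof of Theorem \ref{thm.lower}}

We use the following classical facts \citep{baik2006,paul2007,benaych2012}. Take $N$ independent $N(\mathbf0,\bI+\Lambda\bu_0\bu_0^\top)$ vectors in $\R^s$, with $s/N\to\gamma\in(0,\infty)$ and $\gamma\ne\Lambda^2$. Let $\ell_1\ge\ell_2$ be the two largest eigenvalues of their sample second-moment matrix, and $\bt_1$ its leading eigenvector. Then, in probability,
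\[
(\bt_1^\top\bu_0)^2\to Q_\gamma:=\frac{(\Lambda^2-\gamma)_+}{\Lambda(\Lambda+\gamma)} .
\]
If $\Lambda^2>\gamma$, then also $\ell_1\to(1+\Lambda)(1+\gamma/\Lambda)$, while $\ell_2$ tends to the strictly smaller limit $(1+\sqrt\gamma)^2$. In all cases $\E\ell_1^2$ is bounded.

\medskip\noindent\textit{Construction.} Let $s=\lceil\omega d\rceil$, $p_1=\omega/\kappa$ and $p_2=(1-\omega)/\kappa$. Draw $\bu_0$ uniformly from the unit sphere of $\R^s$, identified with the first $s$ coordinates. Let $v^0\in\R$, $\bw\in\R^s$ and $\bw'\in\R^{d-s}$ be independent and standard Gaussian. Set $\bY=\sqrt\Lambda\,\bu_0v+\be$, where
\[
(v,\be)=\begin{cases}
p_1^{-1/2}\big(v^0,(\bw,\mathbf0)\big)&\text{with probability }p_1,\\
p_2^{-1/2}\big(0,(\mathbf0,\bw')\big)&\text{with probability }p_2,\\
(0,\mathbf0)&\text{otherwise}.
\end{cases}
\]
The second type is absent if $\omega=1$. Then (\ref{model}) holds with $\E\be\be^\top=\bI$. The projections have uniformly bounded fourth moments, which gives (A3) with $\zeta(t)=K/t^2$.

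For $\bg\sim N(\mathbf0,\bS)$ we have $\E\|\bg\|^2\bg\bg^\top=(\tr\bS)\bS+2\bS^2$. Applying this to each type,
\[
d^{-1}\E\|\bY\|^2\bY\bY^\top=\kappa(\bI+\Lambda\bu_0\bu_0^\top)+o(1).
\]
With prior probability tending to one, all entries of $\bu_0$ are at most $d^{-1/4}$ in absolute value. For such $\bu_0$, we have $\max_i|s_i-1|\to0$ and $\|\brho-\sqrt\Lambda\bu_0\|\to0$, so (A2) and (A4) hold with $\nu=\kappa$. Both criteria lie in $[0,1]$. It therefore suffices to bound their averages over the prior, with $\bu_0$ in place of $\brho$.

\medskip\noindent\textit{Reduction to Gaussian data.} Fix $\eta>0$ such that $\gamma:=\alpha\kappa/(1+2\eta)\ne\Lambda^2$. With high probability, at most $N_1=\lceil(1+\eta)p_1n\rceil$ subjects are of the first type. Up to an error $o(1)$, the procedure is thus a randomized function of $N_1$ vectors $\bg_j=\sqrt\Lambda\,\bu_0v_j^0+\bw_j$. Add a set $J$ of $M=\lceil\eta p_1n\rceil$ further pairs $(v^0_j,\bg_j)$, and put $N=N_1+M$. Then $s/N\to\gamma$.

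Apply Lemma \ref{lem.bayes} to all $N$ vectors. The variable $\pi_1$ is a conditional mean of $(\bt_1^\top\bu_0)^2$, so $\pi_1\to Q_\gamma$ in probability. Also $\pi_2\to0$ in probability. This follows from the eigenvalue gap if $\Lambda^2>\gamma$, and from $\pi_2\le\pi_1$ otherwise. The lemma gives $\limsup\E\cos^2(\hat\bu,\bu_0)\le Q_\gamma$. Letting $\eta\to0$ proves the first bound.

\medskip\noindent\textit{Nonlinear aggregators.} Let $\psi_0(\bg)=\hat\psi(p_1^{-1/2}\bg,\mathbf0)$. Only the first type has $v\ne0$. Hence, whenever $R^2(\hat\psi)>0$,
\[
R^2(\hat\psi)\le\frac{\{\E\,v^0\psi_0(\bg)\}^2}{\E\,\psi_0(\bg)^2},
\]
with expectations over a new pair $(v^0,\bg)$. Put $\bv=(v_j^0)_{j\in J}$ and $\bpsi=(\psi_0(\bg_j))_{j\in J}$. Conditionally on $\bu_0$ and $\hat\psi$, the Cauchy--Schwarz inequality gives
\[
\{\E\,\bv^\top\bpsi\}^2\le\E\Big[\frac{(\bv^\top\bpsi)^2}{\|\bpsi\|^2}\Big]\,\E\|\bpsi\|^2,
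\]
with the convention $0/0=0$. The vector $\bpsi$ is a function of $(\bg_j)_{j\le N}$ and independent randomness. Averaging, we obtain
\[
\E R^2(\hat\psi)\le\frac1M\E\frac{(\bv^\top\bpsi)^2}{\|\bpsi\|^2}\le\frac1M\E\big\|\E[\bv\bv^\top\mid(\bg_j)_{j\le N}]\big\| .
\]

Let $\bX$ have columns $\bg_j$, $j\in J$. Given $\bu_0$ and all the $\bg_j$, the vector $\bv$ is Gaussian with mean $\sqrt\Lambda\,\bX^\top\bu_0/(1+\Lambda)$ and covariance $\bI/(1+\Lambda)$. By Lemma \ref{lem.bayes}, the last norm is at most
\[
1+\frac{\Lambda}{(1+\Lambda)^2}\big(\pi_1\|\bX^\top\bt_1\|^2+\pi_2\|\bX\|^2\big).
\]
Exchangeability of the $N$ vectors gives $\E\pi_1\|\bX^\top\bt_1\|^2=M\,\E\pi_1\ell_1$. Also $\E\pi_2\|\bX\|^2\le N\,\E\pi_2\ell_1=o(M)$. Consequently,
\[
\limsup_n\E R^2(\hat\psi)\le\frac{\Lambda}{(1+\Lambda)^2}\,Q_\gamma(1+\Lambda)\Big(1+\frac\gamma\Lambda\Big)=\frac{(\Lambda^2-\gamma)_+}{\Lambda(1+\Lambda)} .
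\]
Letting $\eta\to0$ completes the proof. \qed

\subsection*{Proof of Theorem \ref{thm.profile}}

Let $v\mid f\sim N(0,f\beta/\Lambda)$, where $\beta=\beta(f)>0$ will be chosen with $\E f\beta=\Lambda$. Given $f$, the vector $\bY/\sqrt f$ is $N(\mathbf0,\bI+\beta\bu_0\bu_0^\top)$, and we have $\E f^2\beta=\Lambda\nu$. Draw $\bu_0$ uniformly from the unit sphere of $\R^d$. By Section \ref{sec.ex}, (A2)--(A4) hold when the entries of $\bu_0$ vanish. As before, it suffices to bound the prior average. By Lemma \ref{lem.bayes}, applied conditionally on the subjects' values of $f$, no estimator improves on a weighted PCA whose weights depend only on $f$.

We use the main theorem of \citet{hong2023}; see also \citet{behne2022}. Consider finitely many groups of Gaussian observations, where group $l$ has size $(a_l+o(1))d$ and ratio $\beta_l$ of spike variance to noise variance. If $\sum_la_l\beta_l^2\le1$, the squared cosine of optimally weighted PCA tends to zero. Otherwise it tends to the unique $x\in(0,1)$ with $\sum_la_l\beta_l^2(1-x)/(1+\beta_lx)=1$. In our notation, the limit is zero if $\E\beta^2\le\alpha$, and otherwise it solves
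\begin{equation}\label{hong}
(1-x)\,\E\frac{\beta^2}{1+\beta x}=\alpha .
\end{equation}

If $\Lambda^2\le\alpha\kappa$, take $\beta=\Lambda f/\kappa$. Then $\E f\beta=\Lambda$ and $\E\beta^2=\Lambda^2/\kappa\le\alpha$, so the limit is $0=Q$.

If $\Lambda^2>\alpha\kappa$, consider
\[
\beta_x(f)=\frac{\alpha f}{\Lambda(1-x)-\alpha fx},\qquad0\le x<\frac{\Lambda}{\Lambda+\alpha\max f}.
\]
On this interval, $\E f\beta_x$ increases continuously from $\alpha\kappa/\Lambda<\Lambda$ to infinity. Choose $x$ with $\E f\beta_x=\Lambda$, and take $\beta=\beta_x$. By construction,
\begin{equation}\label{saddle}
\Lambda(1-x)\beta=\alpha f(1+\beta x).
\end{equation}
The left side of (\ref{hong}) therefore equals $\alpha\,\E f\beta/\Lambda=\alpha$, so this $x$ is the limit. Multiplying (\ref{saddle}) by $f$ and taking expectations gives $\Lambda^2(1-x)=\alpha\kappa+\alpha\Lambda\nu x$. That is, $x=Q$. \qed

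\subsection*{Proof of Proposition \ref{prop.ui}}

Let $\bt_1,\dots,\bt_d$ be an orthonormal basis with entries $O(d^{-1/2})$, such as the discrete cosine basis. Draw $i_0$ uniformly from $\{1,\dots,d\}$ and set $\bY=\sqrt\Lambda\,\bt_{i_0}v+\be$. With probability $\Lambda/(d+\Lambda)$, let $v=\pm\sqrt{(d+\Lambda)/\Lambda}$ and $\be=\mathbf0$. Otherwise, let $v=0$ and $\be=\pm\sqrt{d+\Lambda}\,\bt_i$, with $i$ uniform. All signs are uniform. Then (\ref{model}) and (A2) hold. Since $\|\bY\|^2=d+\Lambda$, so does (A4) with $\kappa=\nu=1$.

Let $n_i$ count the subjects with $\bY$ parallel to $\bt_i$. The posterior probability of $i_0=i$ is proportional to $(1+\Lambda)^{n_i}$. Given $i_0$, the $n_i$ are binomial with bounded means, so $\max_in_i=o_P(\log d)$. The largest posterior probability $\pi^*$ is at most $(1+\Lambda)^{\max_in_i}/d$, and hence $\E\pi^*\to0$. Clearly $\E\cos^2(\hat\bu,\bt_{i_0})\le\E\pi^*$.

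Let $a_i$ be the average of $\hat\psi^2$ at the two points $\pm\sqrt{d+\Lambda}\,\bt_i$. The Cauchy--Schwarz inequality gives $(\E v\hat\psi)^2\le\Lambda a_{i_0}/(d+\Lambda)$, while $\E\hat\psi^2\ge\sum_ia_i/(d+\Lambda)$. Thus $R^2(\hat\psi)\le\Lambda a_{i_0}/\sum_ia_i$, and $\E R^2(\hat\psi)\le\Lambda\,\E\pi^*$. The sum of the two criteria has prior average $o(1)$, so it tends to zero along some deterministic choice of $i_0$. \qed

\begin{thebibliography}{99}

\bibitem[Abdalla and Zhivotovskiy(2022)]{abdalla2022} Abdalla, P. and N. Zhivotovskiy (2022). Covariance estimation: Optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494.

\bibitem[Baik et~al.(2005)]{baik2005} Baik, J., G. Ben Arous, and S. P\'ech\'e (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Annals of Probability} 33.

\bibitem[Baik and Silverstein(2006)]{baik2006} Baik, J. and J. W. Silverstein (2006). Eigenvalues of large sample covariance matrices of spiked population models. \emph{Journal of Multivariate Analysis} 97.

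\bibitem[Batson et~al.(2012)]{batson2012} Batson, J., D. A. Spielman, and N. Srivastava (2012). Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing} 41.

\bibitem[Behne and Reeves(2022)]{behne2022} Behne, J. K. and G. Reeves (2022). Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity. In \emph{AISTATS}. arXiv:2106.11950.

\bibitem[Benaych-Georges and Nadakuditi(2012)]{benaych2012} Benaych-Georges, F. and R. R. Nadakuditi (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{Journal of Multivariate Analysis} 111.

\bibitem[Chafa\"i and Tikhomirov(2018)]{chafai2018} Chafa\"i, D. and K. Tikhomirov (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. \emph{Probability Theory and Related Fields} 170.

\bibitem[Charikar et~al.(2017)]{charikar2017} Charikar, M., J. Steinhardt, and G. Valiant (2017). Learning from untrusted data. In \emph{STOC}.

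\bibitem[Dror et~al.(2017)]{dror2017} Dror, O., B. Nadler, E. Bilal, and Y. Kluger (2017). Unsupervised ensemble regression. arXiv:1703.02965.

\bibitem[Duan(2025)]{duan2025} Duan, R. (2025). U-aggregation: Unsupervised aggregation of multiple learning algorithms. arXiv:2501.18084.

\bibitem[Hong et~al.(2023)]{hong2023} Hong, D., F. Yang, J. A. Fessler, and L. Balzano (2023). Optimally weighted PCA for high-dimensional heteroscedastic data. \emph{SIAM Journal on Mathematics of Data Science} 5. arXiv:1810.12862.

\bibitem[Lambert et~al.(2021)]{lambert2021} Lambert, S. A. et al. (2021). The Polygenic Score Catalog as an open database for reproducibility and systematic evaluation. \emph{Nature Genetics} 53.

\bibitem[Landa and Kluger(2023)]{landa2023} Landa, B. and Y. Kluger (2023). The Dyson equalizer: Adaptive noise stabilization for low-rank signal detection and recovery. arXiv:2306.11263.

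\bibitem[Leeb and Romanov(2021)]{leeb2021} Leeb, W. and E. Romanov (2021). Optimal spectral shrinkage and PCA with heteroscedastic noise. \emph{IEEE Transactions on Information Theory} 67.

\bibitem[Ma and Misiakiewicz(2026)]{ma2026} Ma, R. and T. Misiakiewicz (2026). The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.

\bibitem[Minsker(2018)]{minsker2018} Minsker, S. (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. \emph{Annals of Statistics} 46.

\bibitem[Parisi et~al.(2014)]{parisi2014} Parisi, F., F. Strino, B. Nadler, and Y. Kluger (2014). Ranking and combining multiple predictors without labeled data. \emph{Proceedings of the National Academy of Sciences} 111.

\bibitem[Paul(2007)]{paul2007} Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statistica Sinica} 17.

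\bibitem[Srivastava and Vershynin(2013)]{srivastava2013} Srivastava, N. and R. Vershynin (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Annals of Probability} 41.

\bibitem[Tikhomirov(2018)]{tikhomirov2018} Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. \emph{International Mathematics Research Notices}. arXiv:1606.03557.

\bibitem[van der Laan et~al.(2007)]{vanderlaan2007} van der Laan, M. J., E. C. Polley, and A. E. Hubbard (2007). Super learner. \emph{Statistical Applications in Genetics and Molecular Biology} 6.

\bibitem[von Soosten and Warzel(2019)]{vonsoosten2019} von Soosten, P. and S. Warzel (2019). Random characteristics for Wigner matrices. \emph{Electronic Communications in Probability} 24.

\bibitem[Zhang et~al.(2022)]{zhang2022} Zhang, A. R., T. T. Cai, and Y. Wu (2022). Heteroskedastic PCA: Algorithm, optimality, and applications. \emph{Annals of Statistics} 50.

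\bibitem[Zhang and Mondelli(2024)]{zhang2024} Zhang, Y. and M. Mondelli (2024). Matrix denoising with doubly heteroscedastic noise: Fundamental limits and optimal spectral methods. In \emph{NeurIPS}.

\end{thebibliography}

\end{document}
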